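# When Proxies Stay Home: Tight Bounds for Mean Voting with Strategic Participation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohensius, Mannor, Meir, Meirom and Orda study $n$ random proxies who are weighted by their followers and may choose whether to take part. For the Mean mechanism and a uniform population, they prove that strategic participation costs no accuracy. We show how far this guarantee extends for populations with a density on $[0,1]$.

In general, the limiting error of pure equilibria is at most $1/3$, and this is tight. For a positive, Lipschitz, strictly single-peaked density, pure equilibria exist with probability tending to one, and their outcomes converge to one explicit point. That point is the population mean if and only if the mean is also the mode. Otherwise it lies strictly between the two, and the supremum of the bias is $(5\sqrt{10}-14)/27$.

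Among positive, anonymous weights that depend only on follower counts, only equal weights ensure that taking part never hurts. However, if each proxy votes with the followers of her outward neighbor, then taking part never hurts, and the expected squared error is $O(1/n^2)$ for every density. This order is optimal in the worst case.

## 1 Introduction

In 1967, Gordon Tullock proposed a legislature in which each member casts one vote for every citizen who chose her [12]. Cohensius et al. [3] gave this idea a statistical justification. They sample $n$ agents from a population on a line and let every voter follow the nearest agent. The weighted outcome is often far closer to the preference of the population than the unweighted one.

Weights also give an agent a new way to influence the outcome. If she stays home, her followers move to her neighbors, and she may prefer the result.

For the Median mechanism, it is shown in [3] that this does no harm. For the Mean mechanism the same is shown in two cases. One is the uniform distribution. The other consists of certain samples from single-peaked distributions, in which the outcome falls between the two agents next to the peak. It is natural to expect that a large sample would make strategic absence harmless for other populations too.

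This expectation fails. Where the density increases, an absent agent sends more weight to the right than to the left. An agent to the right of the outcome therefore wants to be absent. Her own effect is tiny, but her neighbors have the same incentive, and together they can vacate an interval whose length does not shrink with $n$.

### 1.1 Contribution and Structure

Section 3 shows that for arbitrary densities, the worst limiting error of pure equilibria is exactly one third of the interval. The lower bound follows from iterated dominance, so it also holds for mixed and correlated equilibria.

Section 4 determines the limit of all pure equilibrium outcomes for positive, Lipschitz, strictly single-peaked densities. Unless the mean equals the mode, the loss tends to a positive constant. Proxy voting is then worse than voting without proxies by a factor of order $n$.

Section 5 addresses, for this strategic setting, the question in [3] of whether there are better weights than proportional ones. Anonymous functions of the follower counts cannot make participation always safe, unless they ignore the counts. A rule that also uses the order of the agents can, and its worst-case loss is optimal up to a constant. Table 1 summarizes the results.

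## 2 Preliminaries

We use the model of [3]. The population has a density $f$ on $[0,1]$, with distribution function $F$, mean $\mu$ and variance $\sigma^2$. A set $N$ of $n\ge2$ *agents* is sampled i.i.d. from $f$. We identify the agents with their positions $s_1<\dots<s_n$. Almost surely $0<F(s_1)<\dots<F(s_n)<1$, which we assume throughout.

**Proxies and weights.** Given a nonempty set $M\subseteq N$ of active agents, a voter at $x$ follows the nearest active agent $J(x)$. The weight of an agent is the mass of her followers. The outcome is the weighted mean
$$y(M)=\int_0^1 J(x)f(x)\,dx .$$

**Equilibrium under strategic participation.** An agent prefers to be active exactly when this brings the outcome strictly closer to her, or when nobody else is active. She is *content* if she takes her preferred action. An *equilibrium* is a set $M$ at which everyone is content. Equilibria are thus pure unless stated otherwise.

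Agents $s_1$ and $s_n$ always prefer to be active, since each pulls the outcome toward herself and cannot pull it past herself.

**Gaps and effects.** A *gap* is an interval $(a,b)$ between consecutive active agents. With $q=(a+b)/2$ and $h=(b-a)/2$, its contribution to $\int(J(x)-x)f(x)\,dx$ is
$$e(a,b)=\int_0^h(h-u)\big(f(q+u)-f(q-u)\big)\,du=\int_a^bF(x)\,dx-(b-a)F(q).$$
Hence, when $s_1,s_n\in M$,
$$y(M)=\mu+\sum_{\text{gaps}}e(a,b)+\int_0^{s_1}(s_1-x)f(x)\,dx-\int_{s_n}^1(x-s_n)f(x)\,dx. \tag{1}$$

Let $z$ be a non-extreme agent, and let $a<z<b$ be the nearest active agents on her two sides. The *midpoints* of this triple are
$$p=\tfrac{a+z}2,\qquad q=\tfrac{a+b}2,\qquad r=\tfrac{z+b}2 .$$
By being active, she takes $[p,q]$ from $a$ and $[q,r]$ from $b$. As computed in [3], her *effect* on the outcome is
$$\begin{aligned}D(a,z,b)&=e(a,z)+e(z,b)-e(a,b)\\&=(z-a)\big(F(q)-F(p)\big)-(b-z)\big(F(r)-F(q)\big)\\&=\tfrac12(z-a)(b-z)\big(\bar f[p,q]-\bar f[q,r]\big),\end{aligned} \tag{2}$$
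where $\bar f$ is the average of $f$ over an interval.

Let $y_{\rm in}$ and $y_{\rm out}$ be the outcomes with and without her. She prefers to be active if and only if
$$D\cdot(2z-y_{\rm in}-y_{\rm out})>0. \tag{3}$$
This gives the following *sign rule*. An agent weakly to the left of the current outcome is content if she is active with $D<0$, or inactive with $D\ge0$. On the right, the signs are reversed.

**Evaluation.** The *error* of an outcome $y$ is $|y-\mu|$, and the *loss* is the expected squared error. We write $\mathcal L^{P+L}(n)$ for the loss with proxies and strategic participation. Our results hold for every selection among equilibria. On a sample with no equilibrium we count the error as zero, which only favors proxy voting. Without proxies the loss is $\sigma^2/n$, whether or not participation is strategic [3].

## 3 Mean Voting with Arbitrary Populations

We begin with a population in which a central majority keeps all of its agents at home.

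**Proposition 1.** For every $\gamma>0$ there is a density for which, with probability tending to one, an equilibrium exists and every profile surviving iterated strict dominance has error at least $1/3-\gamma$.

*Proof.* Fix $\theta\in(1/2,2/3)$, and then a sufficiently small $\eta>0$. Spread masses $1-\theta-\eta$, $\theta$ and $\eta$ uniformly over the three clusters
$$[0,\eta],\qquad[\tfrac12+\eta,\tfrac12+2\eta],\qquad[1-\eta,1].$$
Then $\mu=\theta/2+O(\eta)$. With probability tending to one, both outer clusters contain agents. Since $s_1$ and $s_n$ are active, voters in an outer cluster always follow an agent in their own cluster.

If no central agent is active, all central voters follow an agent on the right, and the outcome is $\theta+O(\eta)$. If some central agent is active, the outcome is $\theta/2+O(\eta)$.

Consider the leftmost central agent. If no other central agent is active, she prefers to stay home, because $\theta-\frac12<\frac12-\frac\theta2$. If another one is active, she can take followers only from that side of her own cluster, which lies to her right. This weakly lowers an outcome that is already below her, so again she prefers to stay home.

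Repeating the argument eliminates the central agents from left to right. Every remaining profile has error $\theta/2-O(\eta)$, and $\theta$ can be taken close to $2/3$.

Finally, $\{s_1,s_n\}$ is an equilibrium. By (2), the other agents of the left cluster have $D\ge0$, and those of the right cluster have $D\le0$. ∎

No population is worse. The agents cut $[0,1]$ into $n+1$ intervals. Let $\lambda$ be the largest of their masses.

**Theorem 2.** For every density, every equilibrium has error at most $1/3+2\lambda$.

*Proof.* Let $y$ be the outcome. By symmetry it suffices to bound $y-\mu$, which is the average of the *displacement* $J(x)-x$. Break ties in $J$ to the right, and let $d$ be the largest displacement of an agent.

Call a voter *exceptional* if she is to the left of $s_1$, or if her displacement exceeds $\max\{d,1/3\}$. At most one gap is longer than $2/3$. So the exceptional voters lie in two intervals that contain no agents, and their mass is at most $2\lambda$. If $d\le1/3$ we are done.

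Otherwise, let $z$ be an agent with displacement $d$. She is inactive and lies in a gap $(a,b)$ with $b=z+d$ and $b-a\ge2d>2/3$. Let $A$ and $B$ be the masses of $[p,q]$ and $[q,r]$. Her effect is $D=(z-a)A-dB$.

The displacement of a non-exceptional voter is at most $-(z-a)/2$ on $[p,q]$, at most $d$ on $[q,r]$, and at most $d/2$ elsewhere. The last bound uses that all other gaps are shorter than $1/3$. Thus
$$y-\mu\le2\lambda-\tfrac12(z-a)A+dB+\tfrac d2(1-B)=2\lambda+\tfrac d2-\tfrac D2 .$$
Since $d\le1/2$, we are done if $D\ge0$.

If $D<0$, then since $z$ is content, (3) gives
$$y\le z-D/2\le b-d+dB/2 .$$
Write $y=bB+P$, where $P$ is the integral of $Jf$ outside $[q,r]$. Then $(b-d/2)B+P\le b-d$. Every voter $x\ge s_1$ has displacement at most $J(x)/2$, so
$$y-\mu-2\lambda\le dB+\frac P2\le\max\left\{\frac{d(b-d)}{b-d/2},\ \frac{b-d}2\right\}.$$
The second term is below $1/3$ because $d>1/3$. The first is at most $b/3$, since this is equivalent to $(b-2d)(b-\frac32d)\ge0$. ∎

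Since $\lambda\to0$ in probability, we obtain the exact worst case.

**Corollary 3.** $\ \sup_f\limsup_{n\to\infty}\mathcal L^{P+L}(n)=1/9$.

## 4 Mean Voting with Single-Peaked Populations

Call $f$ *regular* if it is positive and Lipschitz on $[0,1]$, strictly increasing on $[0,c]$, and strictly decreasing on $[c,1]$, for some mode $c\in[0,1]$. Truncated Normal and truncated exponential densities are regular.

In this section $f$ is regular, $K=\max f$, and constants in $O(\cdot)$ depend only on $f$. By reflection we assume $\mu\le c$.

Let $\delta$ be the largest length of the $n+1$ intervals cut out by the agents. Since $f$ is bounded below, a union bound gives
$$\Pr(\delta>\delta_n)\le n^{-5}\quad\text{for some }\delta_n=O(\log n/n).$$

The two boundary terms in (1) are $O(\delta^2)$. Also $|e(a,b)|=O((b-a)^3)$, so
$$\sum_i|e(s_i,s_{i+1})|=O(\delta^2). \tag{4}$$
In particular, full participation has error $O(\delta^2)$.

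### 4.1 Best replies

By (2), $D<0$ when $r\le c$, and $D>0$ when $p\ge c$. In between, the sign changes only once. This is a case of the variation-diminishing principle [6], and we give a direct proof.

**Lemma 4.** Suppose $D(a,z,b)\ge0$. Let $(a',z',b')$ be a different triple whose midpoints are coordinatewise at least those of $(a,z,b)$. Then $D(a',z',b')>0$. In particular, this holds if $(a',z',b')\ge(a,z,b)$ coordinatewise.

*Proof.* The sign of $D$ is opposite to that of the second divided difference $F[p,q,r]$.

Take $x_0<x_1<x_2<x_3$. By strict single-peakedness, $\bar f[x_1,x_2]$ exceeds at least one of $\bar f[x_0,x_1]$ and $\bar f[x_2,x_3]$. It is therefore impossible that
$$F[x_0,x_1,x_2]\le0\le F[x_1,x_2,x_3].$$
The divided difference that omits $x_i$ equals a constant minus $x_iF[x_0,x_1,x_2,x_3]$. So these four values form a monotone sequence as $i$ goes from $3$ to $0$. It follows that if one of them is nonpositive, all later ones are negative.

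Now move $r$, then $q$, then $p$ to their new values. Each move is one step in such a sequence. ∎

Suppose the first agent in a gap $(a,b)$ has a nonnegative effect. By Lemma 4, activating the agents of the gap from left to right never lowers the outcome. Hence
$$e(a,b)\le\sum_{a\le s_i<b}e(s_i,s_{i+1}). \tag{5}$$

The next lemma will limit how far an agent can push the outcome past herself.

**Lemma 5.** If $D(a,z,b)\le0$ and $b-z\le\delta$, then $(b-a)f(x)\le2+O(\delta)$ for all $x\le q+\delta$.

*Proof.* We have $p<c$ and $q-p\le\delta/2$. Therefore
$$f(x)\le\bar f[p,q]+O(\delta)\le\bar f[q,r]+O(\delta).$$
Moreover, $(z-a)\bar f[q,r]=2(F(r)-F(q))\le2$ and $(b-z)\bar f[q,r]\le K\delta$. ∎

For $t\in[0,c]$, define
$$V(t)=\max_{t\le b\le1}e(t,b).$$
This function is continuous, and it is positive for $t<c$ because $e(t,c)>0$. It bounds what the agents to the right of $t$ can gain through absence.

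**Lemma 6.** For finitely many intervals in $[t,1]$ with disjoint interiors, the sum of their $e$-values is at most $V(t)$. In particular, $V$ is nonincreasing. Moreover, $V(t)\le K(c-t)^2$.

*Proof.* Discard the intervals with $e\le0$, and let $[a,b]$ be the last one remaining, if any. Then $a<c$. Since $e\ge0$ on subintervals of $[0,c]$, we may add intervals until $[t,a]$ is covered.

Let $[a',a]$ be the interval preceding $[a,b]$, and suppose $D(a',a,b)\ge0$. By Lemma 4, subdividing $[a,b]$ from left to right increases the sum of $e$-values. That sum tends to zero as the subdivision gets finer, contradicting $e(a,b)>0$. Hence
$$e(a',b)>e(a',a)+e(a,b)>0.$$
Merge the two intervals, and repeat until only $[t,b]$ remains.

For the last claim, replace $f$ by the nonincreasing function $f(\max\{x,c\})$. This makes $e(t,b)$ nonpositive. The replacement adds mass at most $K(c-t)$ within $[t,b]$, and only at points whose displacement is at least $-(c-t)$. ∎

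### 4.2 The equilibrium outcome

The function $t-\mu-V(t)$ increases with slope at least one. So there is a unique $y_f\in[\mu,c]$ with
$$y_f=\mu+V(y_f). \tag{6}$$
If $\mu=c$ then $y_f=\mu$. If $\mu<c$ then $\mu<y_f<c$.

**Theorem 7.** For regular $f$, every equilibrium has outcome $y_f+O(\delta)$. If $\mu=c$, every equilibrium has outcome $\mu+O(\delta^2)$.

*Proof.* We may assume that $\delta$ is small. Let $M$ be an equilibrium with outcome $y$, and put $C_0=1+K$. By (2), $|D|\le\frac K2\min\{z-a,b-z\}$. Hence, for a gap $(a,b)$ that contains agents:

- **(L)** If $a\le y-C_0\delta$, the first agent in the gap has $D\ge0$.
- **(R)** If $b\ge y+C_0\delta$, the last agent in the gap has $D\le0$.

Otherwise that agent could join and pull the outcome toward herself, without pulling it past herself.

*Upper bound.* Let $t\in[0,c]$ and suppose $y>t+C_0\delta$. By (L), (5) and (4), the gaps that start at or before $t$ contribute at most $O(\delta^2)$ to (1). By Lemma 6, the other gaps contribute at most $V(t)$. So in all cases
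$$y\le\max\{t+C_0\delta,\ \mu+V(t)+O(\delta^2)\}.$$
Taking $t=y_f$ gives $y\le y_f+O(\delta)$.

If $\mu=c$, taking $t=c-C_0\delta$ gives $y\le\mu+O(\delta^2)$. Reflection gives the matching lower bound, which completes this case.

*Lower bound for $\mu<c$.* We may assume $y<y_f-C_1\delta$, for a sufficiently large constant $C_1$. Let $z$ be the last active non-extreme agent with a nonpositive effect, or $z=s_1$ if there is none. Let $b$ be the next active agent.

*Step 1: all agents from $b$ onward are active, and $b\ge c-\delta$.* This is clear if $b=s_n$. Otherwise $b$ has a positive effect, so the next active agent lies beyond $c$. If a later gap contained agents, its last agent would have $D\le0$ by (R), and $D>0$ by Lemma 4. So no later gap contains agents, and both claims follow.

Consequently (R) applies to the gap $(z,b)$. If this gap contains agents, then its last agent $b^-$ satisfies
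$$D(z,b^-,b)\le0. \tag{7}$$

*Step 2: $z\le y_f$.* Suppose $z>y_f$. Then $z>y\ge s_1$, so $z$ has an active predecessor $a$. Since $z$ is content, (3) gives
$$-D(a,z,b)>2(z-y).$$
On the other hand, $-D(a,z,b)\le z-a+O(\delta)$. This follows from (2) if $b-z\le\delta$, and from (2), (7) and Lemma 5 otherwise. Together these give
$$y-a>z-y-O(\delta)\ge C_0\delta,$$
by the choice of $C_1$. The gap $(a,z)$ therefore contains agents, and by (L) the first of them has $D\ge0$. Lemma 4 now gives $D(a,z,b)>0$, a contradiction.

*Step 3: $b$ is the best endpoint for the right side.* For $s_j>z$, let
$$T_j=(M\cap[0,z])\cup\{s_j,\dots,s_n\}.$$
Then $y(T_j)-y(T_{j+1})=D(z,s_j,s_{j+1})$. By Lemma 4 and (7), this difference is nonpositive for $s_j<b$. By Lemma 4 and Step 1, it is positive for $s_j\ge b$. So $M$ has the largest outcome among the sets $T_j$.

Choose $s_j>z$ within $\delta$ of a maximizer of the Lipschitz function $e(z,\cdot)$. The gaps before $z$ lie in $[0,c]$, so their contributions are nonnegative. Hence
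$$y\ge y(T_j)\ge\mu+V(z)-O(\delta)\ge\mu+V(y_f)-O(\delta)=y_f-O(\delta).\qquad∎$$

### 4.3 Existence of equilibria

**Theorem 8.** For regular $f$, an equilibrium exists with probability $1-O(\log^3n/n)$.

*Proof.* Assume that $n$ is large and $\delta\le\delta_n$.

*Case $\mu=c$.* Start with $\{s_1,s_n\}$, and shrink its gap by the following moves for as long as possible:

- Activate the first agent in the gap, if she is to the left of $c$ and has $D<0$.
- Activate the last agent in the gap, if she is to the right of $c$ and has $D>0$.

By Lemma 4, the effect of an activated agent keeps its sign. At the end, again by Lemma 4, inactive agents to the left of $c$ have $D\ge0$, and those to the right have $D\le0$.

Let $(a,b)$ be the final gap. If $(a,c)$ contains no agent, then $e(a,b)\le V(a)\le K\delta^2$. Otherwise (5) gives $e(a,b)\le O(\delta^2)$. Together with the reflected bound, this shows that the outcome is $c+O(\delta_n^2)$.

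With probability $1-O(n\delta_n^2)$, no agent is this close to $c$. Then every agent is on the same side of the outcome as of $c$, and the sign rule shows that she is content.

*Case $\mu<c$.* For $i<n$, let $j(i)$ be the least $j>i$ such that $j=n$ or $D(s_i,s_j,s_{j+1})>0$. Put
$$M_i=\{s_1,\dots,s_i\}\cup\{s_{j(i)},\dots,s_n\},\qquad Y_i=y(M_i).$$
As in Step 3 above, $j(i)$ maximizes the outcome over all choices of the right block. Thus $Y_i=\mu+V(s_i)+O(\delta)$ whenever $s_i\le c$.

By (6), there are consecutive agents $a=s_k$ and $z=s_{k+1}$, both within $O(\delta)$ of $y_f$, such that
$$a<Y_k\qquad\text{and}\qquad z\ge Y_{k+1}.$$
We show that $M_k$ or $M_{k+1}$ is an equilibrium, unless $z$ is almost indifferent.

Let $b=s_{j(k)}$ and $b'=s_{j(k+1)}$. Both are at least $c-\delta$. So they exceed $Y_k$ and $Y_{k+1}$, and both sets leave some agents inactive. By Lemma 4, in both sets the non-extreme agents have $D<0$ in the left block, $D\le0$ in the gap, and $D>0$ in the right block.

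For $x\in(a,b)$, define
$$G(x)=2x-2Y_k-D(a,x,b).$$
Differentiating (2) gives $\partial_xD\le F(r)-F(p)\le1$, so $G'\ge1$.

If $G(z)\ge0$, all inactive agents are content at $M_k$ by (3). The active ones are content by the sign rule, so $M_k$ is an equilibrium.

Suppose instead that $G(z)<0$. Lemma 5, applied to the last inactive agent of $M_k$, gives $-D(a,z,b)\le(1+O(\delta))(z-a)$. Therefore
$$z\ge Y_{k+1}\ge y(M_k\cup\{z\})>z+\tfrac12D(a,z,b)>a.$$
By the sign rule, everyone except possibly $z$ is content at $M_{k+1}$.

We claim that $b'\le b\le b'+2\delta$. The first inequality follows from Lemma 4. If the second fails, let $b^-$ be the agent before $b$, and $b''$ the agent after $b'$. The midpoints of $(a,b^-,b)$ then exceed those of $(z,b',b'')$. Lemma 4 gives $D(a,b^-,b)>0$, contradicting the definition of $j(k)$.

By the claim, (2) and the Lipschitz property, $D(a,z,b')=D(a,z,b)+O(\delta^2)$. So for agent $z$ at $M_{k+1}$,
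$$\begin{aligned}2z-y_{\rm in}-y_{\rm out}&=2z-2Y_{k+1}+D(a,z,b')\\&\le2z-2y(M_k\cup\{z\})+D(a,z,b)+O(\delta^2)\\&=G(z)+O(\delta^2).\end{aligned}$$
Her effect is negative, so by (3) she is content unless $|G(z)|=O(\delta_n^2)$.

It remains to bound the probability of this event. The set $M_k$, and hence the function $G$, is determined by $a$ and the sample with $z$ deleted. Fix one of the $n$ draws to play the role of $z$, and condition on the others. In expectation, $O(n\delta_n)$ of them are close enough to $y_f$ to play the role of $a$. For each of these, $G'\ge1$ confines $z$ to an interval of length $O(\delta_n^2)$. A union bound gives probability $O(n^2\delta_n^3)=O(\log^3n/n)$. ∎

Theorems 7 and 8 give a dichotomy.

**Corollary 9.** Let $f$ be regular. If its mean equals its mode, then $\mathcal L^{P+L}(n)=O(\log^4n/n^4)$. Otherwise $\mathcal L^{P+L}(n)\to(y_f-\mu)^2>0$.

For example, a Normal density whose peak lies in $[0,1]$, truncated to that interval, has vanishing loss only when the peak is exactly $1/2$.

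### 4.4 The largest bias

**Theorem 10.** Over regular densities,
$$\sup_f|y_f-\mu|=\frac{5\sqrt{10}-14}{27}\approx0.067.$$

*Proof.* Assume $\mu<c$. Write $y=y_f$, and let $b$ attain the maximum in $V(y)$. Put $q=(y+b)/2$, $h=(b-y)/2$, $R=F(b)-F(q)$ and $\rho=F(y)/y$.

Optimality of $b$ gives $\partial_be(y,b)=R-hf(q)\ge0$, which forces $q<c$. So $f$ increases on $[0,q]$, and $f\ge\rho$ on $[y,q]$. Hence
$$\rho(y+h)+R\le1,\qquad y-\mu=e(y,b)\le hR-\tfrac12\rho h^2 .$$

Equation (6) says that the mean becomes $y$ when $[y,q]$ is moved to $y$ and $[q,b]$ is moved to $b$. Thus
$$2hR\le\int_0^y(y-x)f(x)\,dx\le\tfrac12\rho y^2,$$
where the last step uses that $f$ increases.

Substitute $\rho\ge4hR/y^2$ into the two earlier inequalities. The first gives $R\le y^2/b^2$, and then the second gives
$$0<y-\mu\le hR\Big(1-\frac{2h^2}{y^2}\Big)\le\frac{h(y^2-2h^2)}{b^2}=b\,\psi(y/b),$$
where $\psi(u)=\frac14(3u-1-u^2-u^3)$. On $[0,1]$, the maximum of $\psi$ is at $u=(\sqrt{10}-1)/3$ and equals the stated constant.

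For tightness, fix this $u$. Consider the distribution with density $2(1-u)$ on $[0,\frac{1+u}2]$ and an atom of mass $u^2$ at $\frac{1+u}2$. Approximate it by regular densities in which the atom becomes a narrow peak just to the right of $\frac{1+u}2$. Along this sequence,
$$\mu\to\tfrac14(1+u)(1+u^2)=u-\psi(u),\qquad e(u,1)\to\psi(u).$$
So $\mu+V(u)\ge u-o(1)$. Since $t-\mu-V(t)$ has slope at least one, $y_f\ge u-o(1)$. Hence $y_f-\mu\ge\psi(u)-o(1)$. ∎

## 5 Better Weights

A mechanism satisfies *participation* if, for every density and every nonempty active set, a joining agent never moves the outcome farther from herself. This is the usual exclusion of the no-show paradox [9].

### 5.1 Weights based on follower counts

A *count-based rule* maps every vector $w$ of positive follower masses to a vector $v(w)$ of positive weights, and returns the $v$-weighted mean. We require anonymity: permuting $w$ permutes $v(w)$. Square-root weights, capped weights, and mixtures of equal and proportional weights are all of this form.

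**Proposition 11.** A count-based rule that satisfies participation always gives equal weights.

*Proof.* Fix $w$ and two agents $i,j$. Place all agents except $j$ in a tight cluster, with $i$ rightmost, and place $j$ far to the right. On an open set of such positions $(x_\ell)$, the outcome $y$ lies strictly between $a=x_i$ and $b=x_j$.

Let a new agent join at $z=y$, and put $\gamma=\frac12\min\{w_i,w_j\}$. Choose a density with masses
$$\gamma,\quad w_i-\gamma,\quad w_j-\gamma,\quad\gamma\qquad\text{on}\qquad[a,p],\quad[p,q],\quad[q,r],\quad[r,b],$$
and with mass $w_\ell$ in the cell of every other agent $\ell$. The old follower masses are then $w$. The new ones, $w'$, do not depend on the positions, and $w_i'=w_j'=\gamma$.

By participation, the outcome stays at $y=z$. So the $v(w')$-weighted mean of the old agents equals their $v(w)$-weighted mean. This holds on an open set of positions, so the two weight vectors are proportional on the old agents. Anonymity gives $v_i(w')=v_j(w')$, and hence $v_i(w)=v_j(w)$. ∎

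### 5.2 The Inward Mean

Let $x_1<\dots<x_m$ be the active agents, with follower masses $w_1,\dots,w_m$. Put $x_0=0$ and $x_{m+1}=1$. Every follower of $x_i$ lies in $I_i=[x_{i-1},x_{i+1}]$. Let $\pi_i(t)$ be the point of $I_i$ nearest to $t$.

Fix $\varepsilon\in(0,n^{-3/2}]$. The *Inward Mean* is the root of
$$H_M(t)=\sum_{i=1}^m w_i\big(\pi_i(t)-t\big)+\varepsilon\sum_{i=1}^m(x_i-t).$$
This function is continuous and strictly decreasing, and its root lies in $[x_1,x_m]$.

The outcome is a weighted mean of the active agents. With $w_0=w_{m+1}=0$, an agent $x_i$ to the right of the outcome has weight $\varepsilon+w_{i+1}$, and one to the left has weight $\varepsilon+w_{i-1}$. So each agent votes with the followers of her outward neighbor. The rule needs only the positions of the active agents and their follower counts.

**Theorem 12.** The Inward Mean satisfies participation. For every density on $[0,1]$ it has a unique equilibrium, whose outcome is that of full participation. Its loss is at most $68/n^2$.

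*Proof.* *Incentives.* Assign to each voter the interval $I_i$ of her proxy. Suppose $z$ joins between consecutive points $a,b$ of $M\cup\{0,1\}$.

A voter who keeps her proxy either keeps her interval, or has one endpoint moved inward to $z$. A voter who switches to $z$ receives $[a,b]$, which lies inside her old interval. So intervals only shrink, and an interval that changes contains $z$ both before and after.

For $t\le z$, the nearest point to $t$ in an interval containing $z$ is the larger of $t$ and the left endpoint. It weakly increases when the interval shrinks, and it equals $z$ when $t=z$. Therefore
$$H_{M\cup\{z\}}(t)>H_M(t)\quad\text{for }t<z,\qquad H_{M\cup\{z\}}(z)=H_M(z).$$
If the old outcome $y$ is below $z$, then $H_{M\cup\{z\}}(y)>0>H_{M\cup\{z\}}(z)$. The new outcome therefore lies strictly between $y$ and $z$. The case $y>z$ is symmetric, and if $y=z$ the outcome does not change.

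Thus, provided someone else is active, an agent prefers to be active exactly when her position differs from the current outcome. Let $y$ now denote the outcome of full participation. It follows that $N\setminus\{y\}$ is the unique equilibrium, and that its outcome is $y$.

*Accuracy.* Let $\bar s$ be the sample mean. The equation $H_N(y)=0$ gives
$$(1+\varepsilon n)(y-\mu)=\sum_iw_i\pi_i(y)-\mu+\varepsilon n(\bar s-\mu).$$
Both $\pi_i(y)$ and the followers of $s_i$ lie in $I_i$. Writing $F(I)$ for the mass of an interval $I$, we get
$$|y-\mu|\le\sum_iF(I_i)\,|I_i|+\varepsilon n|\bar s-\mu|=\int_0^1\sum_{i:\,t\in I_i}F(I_i)\,dt+\varepsilon n|\bar s-\mu|.$$

Fix $t$. The inner sum is almost surely at most the sum of four masses: those from $t$ to the first and to the second agent on each side, stopping at the ends of $[0,1]$.

The mass up to the $\ell$-th agent is stochastically dominated by the $\ell$-th smallest of $n$ uniform variables. Its second moment is therefore at most $\ell(\ell+1)/n^2$. Since $\sigma\le1/2$, Minkowski's inequality gives
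$$\sqrt{\mathbb E(y-\mu)^2}\le\frac{2\sqrt2+2\sqrt6}{n}+\frac1{2n}<\frac{\sqrt{68}}n.\qquad∎$$

A standard two-point argument shows that this order cannot be improved, even if participation is compulsory.

**Proposition 13.** For every $n\ge2$, every mechanism that sees only the positions and follower counts of the $n$ agents has loss at least $1/(64n^2)$ for some density.

*Proof.* Spread mass $1-1/n$ uniformly on $[0,\frac14]$. Spread the rest uniformly on either $[\frac14,\frac12]$ or $[\frac34,1]$. The two means differ by $1/(2n)$.

With probability $(1-1/n)^n\ge1/4$, all agents lie in $[0,\frac14]$. Given this event, the input of the mechanism has the same distribution under both densities. Any outcome has squared error at least $1/(4n)^2$ on average over the two. ∎

## 6 Discussion and Related Work

| Population | No proxies [3] | Proportional weights | Inward Mean |
|---|---|---|---|
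| Any density | $\sigma^2/n$ | limit superior at most $1/9$ (tight) | at most $68/n^2$ (optimal order) |
| Regular, mean $\ne$ mode | $\sigma^2/n$ | tends to $(y_f-\mu)^2>0$ | at most $68/n^2$ |
| Regular, mean $=$ mode | $\sigma^2/n$ | $O(\log^4n/n^4)$ | at most $68/n^2$ |

*Table 1: The loss of pure equilibria under strategic participation.*

The closest work is that of Cohensius et al. [3]. The game, formula (2), and the analysis of best replies where $f$ is monotone are theirs. Their sufficient condition for full participation under a single-peaked density requires the outcome to lie next to the peak. For regular densities with $\mu\ne c$, the probability of this tends to zero. Corollary 9 shows that accuracy is then lost in every equilibrium.

The rate in the last row of Table 1 is faster than the order $n^{-2}$ stated in [3] for the uniform distribution. That order should be read as an upper bound. Their formula for the outcome on $[-1,1]$ simplifies to $(u^2-v^2)/4$, where $u$ and $v$ are the distances of the extreme agents from the endpoints. This gives a loss of order $n^{-4}$.

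Later work considers other rules and other deviations. Bielous and Meir [2] study proxies who misreport their positions under the Median. Meir, Sandomirskiy and Tennenholtz [7] show that weighting a random committee can be harmful when there are many binary issues. In our setting there is a single issue, positions are truthful, and the harm comes entirely from absence.

The game is related to citizen-candidate models [1, 11], in particular that of Hamlin and Hjortlund [5], where the policy is a vote-weighted average of the candidates' positions. Osborne, Rosenthal and Turner [10] show that attendance costs can keep moderates away from meetings. Here an interval is vacated even though laziness only breaks ties.

The idea behind the Inward Mean comes from skeptical inference in disclosure games [4, 8]. A voter is credited with only as much distance from the outcome as the neighbors of her proxy certify, so joining can only help one's own side.

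**Open questions.** Our single-peaked results concern pure equilibria, and we do not know whether all mixed equilibria have the same limit. The Inward Mean is optimal in the worst case, but on regular densities its guarantee is weaker than that of proportional weights with compulsory participation. It is open whether one mechanism can satisfy participation and attain both rates, and whether a similar construction exists in higher dimensions.
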